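# THE SAMPLE SIZE NEEDED TO REPAIR A CAUSAL DIAGRAM

Claude

*Autonomous unpublished manuscript*

**A square law for randomly perturbed linear Gaussian systems**

Oates et al. (1) proposed that an expert's causal diagram be repaired against data before it is used for causal inference. Their theory relies on an oracle for conditional independence. This paper determines, for every expert diagram, how much data is needed in place of the oracle. Up to polynomial factors, the worst-case answer is $N^2$, where $N$ is the number of ancestral sets of the diagram.

The setting is a linear Gaussian system with $p$ measured variables. Its parameters carry independent random perturbations, which are included in all probabilities, and no variable is almost determined by its parents. We construct confidence intervals that are valid whatever the expert's errors, allowing arbitrarily weak edges and a bounded number of hidden variables. If some repair fits and determines the effect with a positive margin, then $N^2$ times a polynomial number of observations make the interval short. Conversely, suppose that $p$ is large, $N\ge p^5$ and the perturbations may be polynomially small. Then no method achieves this with $N^2$ observations, even if every expert arrow is correct and nothing is hidden.

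Sec. 1 explains the result and reviews earlier work. Sec. 2 gives the model, and Sec. 3 the method and the two theorems. These are proved in Secs. 4 and 5. Sec. 6 discusses consequences and limitations, and Sec. 7 gives pseudo-code.

## 1. SAMPLE SIZE CONSIDERATIONS

A repaired diagram can fit by accident, because several paths nearly cancel. Heuristically, a given partial covariance falls within $n^{-1/2}$ of zero by accident with probability about $n^{-1/2}$. All repairs of the expert's diagram can be assessed using at most $Np^2$ partial covariances, so accidents should disappear when $n$ is well above $N^2$. Ordinary multiple testing would cost only $\log N$. The difference is that these accidents occur in the population, and fresh data reproduce them.

There are three obstacles to a proof.

- Weak edges prevent recovery of the true graph, so the error in the causal effect must be bounded directly.
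- A partial covariance can behave like a perfect square. An accident then has probability $n^{-1/4}$, and a union bound gives only $N^4$. Proposition 1 overcomes this by tracing such accidents to polynomially many cancellations that do not depend on the conditioning set.
- The lower bound must cover every method and every expert diagram.

Robins et al. (2) showed that faithfulness alone does not permit uniformly consistent causal inference. Strong faithfulness restores it (3), but often fails for random coefficients (4). Spirtes and Zhang (5) weakened that assumption for systems without hidden variables. More recently, Zhao (6) studied which weak edges force honest intervals to be long, and Jahn et al. (7) controlled false edge discoveries under a weak form of faithfulness. Hiremath et al. (8) showed that an imperfect expert can improve finite-sample recovery of the skeleton. None of these results determines how the required sample size depends on the expert's diagram.

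Several ideas are borrowed. Random perturbation of a worst-case instance is smoothed analysis (9), and Bucur et al. (10) replaced faithfulness by a prior on weak and strong coefficients. Our graphical argument is a quantitative relative of the logic of minimal independences (11). A complete graph with one missing edge was used in (12,13) to bound the number of *oracle tests* from below. We use it to bound the number of *observations*, through a second moment calculation like those for random number partitioning (14).

## 2. NOTATION AND CAUSAL DIAGRAMS

The measured variables are indexed by $V$, with $|V|=p\ge2$. The expert supplies a directed acyclic graph (DAG) $G_0$ on $V$. Each vertex counts as its own ancestor. A set is "ancestral" if it contains all ancestors of its members. Write $N$ for the number of ancestral sets of $G_0$, including $\emptyset$ and $V$.

The true DAG $G_{true}$ has a vertex set $\bar V\supseteq V$ of size at most $q$, and
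$$X_v=\sum_{i\in \mathrm{Pa}_{G_{true}}(v)}\theta_{vi}X_i+d_ve_v\qquad(v\in\bar V),$$
where $d_v>0$ and the $e_v$ are independent standard normals. The terms on the right are the "inputs" of $v$. The numbers $q$ and $\eta\in(0,1]$ are known, and we assume:

**(S1) Perturbed parameters.** Each $\theta_{vi}$ and $d_v$ is an arbitrary fixed nominal value times a multiplier. The multipliers are independent, lie in $[1,2]$, and have densities at most $1/\eta$.

**(S2) Noise floor.** Almost surely, $d_v\ge\eta\,\mathrm{sd}(X_v)$ for all $v\in\bar V$.

The diagram $G_0$ is fixed. The multipliers are drawn once, and then $n$ independent copies of $X=(X_v)_{v\in V}$ are observed. No relation between $G_0$ and $G_{true}$ is assumed. In the terminology of (1), the expert may be "strongly incorrect".

Write $m^v_w$ for the total effect of $v$ on $w$, with $m^v_v=1$, and put $m^v=(m^v_w)_{w\in V}$. Let $\prec$ be a topological order of $G_{true}$, so that $m^v_w=0$ when $w\prec v$.

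Let $\Sigma$ be the covariance of $X$, and $\hat\Sigma$ the sample second moment matrix. For $a\notin S$, let $X_{a|S}=r_{a|S}^TX$ be the residual from regressing $X_a$ on $X_S$. Put
$$\sigma_{va|S}=\mathrm{cov}(X_v,X_{a|S}),\qquad m_{a|S}=r_{a|S}^Tm\quad(m\in\mathbb R^V).$$

## 3. REPAIRS AND CONFIDENCE INTERVALS

**Definition. (Repair and misfit).** A repair is a DAG $G$ on $V$, together with an ordering that is topological for both $G$ and $G_0$. Its misfit $\epsilon$ is the largest $|\sigma_{ab|S}|$ over non-adjacent pairs with $a$ before $b$, where $S$ consists of the other predecessors of $b$. A complete DAG has misfit zero.

Every acyclic super-graph of $G_0$ is a repair, so the search space of (1) is included. Edges may also be deleted. If nothing is hidden and $G_0\cup G_{true}$ is acyclic, then $G_{true}$ is a repair with zero misfit.

An edge of $G$ is "compelled" if it has the same direction in every Markov equivalent DAG. Let $P(v)$ be the set of compelled parents of $v$. The connected components of the non-compelled edges are the "chain components". We use the following facts (15).

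**(F1)** An edge is compelled exactly when it joins different chain components. Vertices in one chain component have the same set $P(\cdot)$.

**(F2)** For each $v$, some equivalent DAG gives $v$ the parent set $P(v)$.

**(F3)** Each compelled edge $u\to v$ occurs in one of four configurations, where arrows are compelled and lines are not:

- (i) $w\to u$, with $w,v$ non-adjacent;
- (ii) $w\to v$, with $w,u$ non-adjacent;
- (iii) $u\to w\to v$;
- (iv) $u-w_1\to v$ and $u-w_2\to v$, with $w_1,w_2$ non-adjacent.

Given an exposure $x$ and an outcome $y\ne x$, choose by a fixed rule an equivalent DAG $H$ in which $x$ has parent set $P(x)$. For the rest of this section, parents and ancestors refer to $H$.

**Definition. (Determined effect).** $G$ determines the effect of $x$ on $y$ if every child $c$ of $x$ that is an ancestor of $y$ is non-adjacent to some member of $P(x)$. The value that $G$ assigns to the effect is $\tau=\sigma_{yx|P(x)}/\sigma_{xx|P(x)}$.

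This is the familiar requirement that causal paths begin with a visible edge (16,17). It cannot be dropped when hidden variables are allowed. If it fails at $c$, add $tX_{x|P(x)}$ to the regression part of the equation for $c$ and subtract it from the error. This creates a hidden common cause of $x$ and $c$ and preserves $\Sigma$, but it changes the effect by $t$ times the effect of $c$ on $y$.

We also need to measure the strength of the dependences on which the conclusion rests. Let $W$ contain $x$ and all vertices with a path of compelled edges to $x$. For non-adjacent $a,b$, let $S_{ab}$ be their ancestors other than $a,b$; this set d-separates them. Call $v$ "simple" if each member of $P(v)$ lies in $S_{ab}\cup\{a,b\}$ for some non-adjacent $a,b\in P(v)$.

**Definition. (Margin).** The margin $\lambda$ is the minimum of 1 and the following quantities.

**(M1)** $|\sigma_{wu|P(v)\setminus u}|$, for non-simple $v\in W$, $u\in P(v)$, and $w\in W\setminus P(v)$ adjacent to $u$.

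**(M2)** $|\sigma_{va|S_{ab}}|$, for $v\in W$, $c\in P(v)\cup\{v\}$, and non-adjacent $a,b\in P(c)$.

**(M3)** $\max_w|r_{w|\mathrm{Pa}(c)}^T\Sigma\, r_{x|P(x)}|$, for each child $c$ of $x$ that is an ancestor of $y$. The maximum is over $w\in P(x)$ non-adjacent to $c$.

For a determined effect, the margin is positive at almost every $\Sigma$ that is Markov to $G$. Indeed, each quantity is the modulus of a rational function of the parameters of $H$, or a maximum of such. It is non-zero if we keep only, respectively, the edge between $u$ and $w$, the path from $a$ to $v$ through $c$, or the edge $w\to x$.

For $0<\delta<1$ put
$$\kappa=\max\{\|\Sigma\|,\|\Sigma^{-1}\|,1/\lambda\},\qquad \Lambda=\frac{q\kappa}{\delta\eta}.$$
Hats denote the same quantities computed from $\hat\Sigma$. For a sufficiently large absolute constant $C_0$, define
$$I(G,x,y)=\hat\tau\pm\hat\Lambda^{C_0}\left\{N\left(\hat\epsilon+n^{-1/2}\right)\right\}^{1/8}.\tag{3.1}$$
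If $G$ does not determine the effect, or $n<\hat\Lambda^{C_0}$, set $I(G,x,y)=\mathbb R$ instead. The margin is thus estimated from the data, and coverage needs no assumption on it.

**Theorem 1. (Sufficiency).** There is an absolute constant $C_1$ such that, under (S1-2), both of the following hold with probability at least $1-\delta$.

(a) $m^x_y\in I(G,x,y)$ simultaneously for all repairs $G$ and all $x\neq y$.

(b) For every repair $G$ with zero misfit, every effect that it determines, and every $0<\ell\le1$, the interval has length at most $\ell$ provided that
$$n\ge N^2(\Lambda/\ell)^{C_1}.$$

**Theorem 2. (Necessity).** There are absolute constants $p_0,c_0$ with the following property. Let $p\ge p_0$ and $\eta\le p^{-c_0}$, and let $G_0$ be any DAG with $N\ge p^5$. Consider the systems satisfying (S1-2) that have no hidden variables and have $G_0\subseteq G_{true}$. Suppose that a method reports, for each such system and each $x\ne y$, an interval that

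(a) contains $m^x_y$ with probability at least 0.95;

(b) has length at most $1/4$ with probability at least 0.95, whenever $G_{true}$ determines the effect with $\kappa\le4$ almost surely.

Then the method uses $n>N^2$ observations.

Reporting the shortest interval (3.1) over all repairs meets both requirements once $n$ is large enough. Hence, for $\eta=p^{-c_0}$, the least sample size in Theorem 2 lies between $N^2$ and $N^2p^{O(1)}$. When $N<p^5$, the upper bound is already polynomial in $p$.

## 4. THEORETICAL PROPERTIES

This section proves Theorem 1. We write $A\lesssim B$ if $|A|\le\Lambda^CB$ for an absolute constant $C$. A number is "small" if it is at most $\Lambda^{-C}$ for a sufficiently large absolute $C$. Note that $\Lambda\ge q\ge2$.

On positive definite matrices with $\|\Sigma\|,\|\Sigma^{-1}\|\lesssim1$, every $r_{a|S}$ and $\sigma_{ab|S}$ has size and Lipschitz constant $\lesssim1$. This follows from the formula $\Sigma_{SS}^{-1}\Sigma_{Sa}$ for regression coefficients.

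Once the multipliers are drawn, rescale the hidden variables to have variance one. This affects neither the measured variables nor proportional changes in the parameters. Since $|m^v_w|d_v\le\mathrm{sd}(X_w)$, assumption (S2) then gives $1/d_v\lesssim1$ and $m^v_w\lesssim1$ for all $v,w\in\bar V$.

### Three lemmas

**Lemma 1.** Suppose $\|\Sigma\|,\|\Sigma^{-1}\|\lesssim1$ and a repair $G$ has small misfit $\epsilon$. Then some $\Sigma'$ that is Markov to $G$ satisfies $\|\Sigma'-\Sigma\|\lesssim\epsilon$. In particular, $\sigma_{ab|S}\lesssim\epsilon$ for every d-separation in $G$.

*Proof:* Regress each variable on all its predecessors, so that $\Sigma=(I-B)^{-1}D(I-B)^{-T}$ with $D$ diagonal. The diagonal entries of $D$ lie between the extreme eigenvalues of $\Sigma$, so $\|(I-B)^{-1}\|\lesssim1$. The entries of $B$ on edges missing from $G$ are $\lesssim\epsilon$. Setting them to zero changes $(I-B)^{-1}$ by $\lesssim\epsilon$ and gives $\Sigma'$. ∎

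**Lemma 2.** Let $0<\gamma\le1$, and let $f$ be a fixed polynomial of degree at most two in multipliers $u$.

(a) For one multiplier, $|f'(u)|\le2|f(u)|/\gamma$ except with probability $4\gamma/\eta$.

(b) For two multipliers, $|\det\nabla^2f|^{1/2}\le|f(u)|/\gamma$ except with probability $16\gamma\log(4/\gamma)/\eta^2$.

*Proof:* (a) For non-zero $f$, the inequality holds if $u$ is at distance at least $\gamma$ from every complex root.

(b) We may assume $|\det\nabla^2f|=1$. Rotate, translate and scale the axes so that $\pm f=z_1^2\pm z_2^2+c$, where $z_2$ corresponds to the Hessian eigenvalue of smaller modulus. This halves areas. On the image of $[1,2]^2$, the coordinate $z_2$ ranges over an interval of length at most one.

The set $\{z_1:|z_1^2+k|\le\gamma\}$ has length at most $4\gamma(|k|+\gamma)^{-1/2}$. For $k=\pm z_2^2+c$, there is $z_0\ge0$, depending only on $f$, with $|k|\ge(|z_2|-z_0)^2$. In the original coordinates, $\{|f|\le\gamma\}$ therefore has area at most
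$$2\cdot4\gamma\cdot2\int_{-1/2}^{1/2}\frac{dz}{\sqrt{z^2+\gamma}}\le16\gamma\log(4/\gamma).\qquad∎$$

Now fix $v\in\bar V$, with inputs $I_i$, and multiply the $i$th input by $1+t_i$. Put $J=\sum_it_iI_i$. Then $X$ becomes $X+m^vJ$; call its covariance $\Sigma_t$. For a triple $(a,b,S)$ define
$$F(t)=\frac{\det(\Sigma_t)_{aS,\,bS}}{\det\Sigma_{SS}},$$
where the minor has rows $(a,S)$ and columns $(b,S)$. Thus $F(0)=\sigma_{ab|S}$. Put
$$\alpha=m^v_{a|S},\qquad\beta=m^v_{b|S},\qquad\Gamma=(m^v_S)^T\Sigma_{SS}^{-1}m^v_S,$$
$$\varphi=\mathrm{cov}(J,X_{a|S})=\sum_it_i\varphi_i,\qquad\psi=\mathrm{cov}(J,X_{b|S})=\sum_it_i\psi_i.$$

**Lemma 3.** Let $k=1+(m^v_S)^T\Sigma_{SS}^{-1}\mathrm{cov}(X_S,J)$ and $h=\mathrm{var}(J\mid X_S)$. Then
$$F(t)=\sigma_{ab|S}(k^2+\Gamma h)+h\alpha\beta+k(\alpha\psi+\beta\varphi)-\Gamma\varphi\psi.\tag{4.1}$$
In particular, $\det\Sigma_{aS,bS}$ has total degree at most two in the multipliers of one vertex.

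*Proof:* We have $\Sigma_t=\Sigma+UEU^T$, where
$$U=[\,m^v,\ \mathrm{cov}(X,J)\,],\qquad E=\begin{pmatrix}\mathrm{var}\,J&1\\1&0\end{pmatrix}.$$
Let $T=U_S^T\Sigma_{SS}^{-1}U_S$. Replace row $a$ and column $b$ by their combinations with weights $r_{a|S}$ and $r_{b|S}$, which preserves the minor. For $t$ near zero, the Schur complement and Woodbury formulae give
$$F=\det(I+TE)\left\{\sigma_{ab|S}+(\alpha,\varphi)E(I+TE)^{-1}(\beta,\psi)^T\right\}.$$
These matrices are $2\times2$ and $\det E=-1$. Hence $E\,\mathrm{adj}(I+TE)=E-\mathrm{adj}\,T$ and $\det(I+TE)=k^2+\Gamma h$. This proves (4.1) near zero, and so everywhere, as both sides are polynomials. ∎

Two lines through $t=0$ will be used, each with a scalar parameter $t$.

- On the **noise line**, only $d_ve_v$ is scaled, and $(\varphi,\psi)=td_v^2(\alpha,\beta)$.
- On the **gain line**, all inputs are scaled equally, and $(\varphi,\psi)=t(\sigma_{va|S},\sigma_{vb|S})$.

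### Ruling out accidents

The next result says that a near-independence survives changes to any one mechanism. The essential point is that $N$ and $\sigma_{ab|S}$ enter with the same exponent.

**Proposition 1.** There is an event $\mathcal E$ for the multipliers, of probability at least $1-\delta/2$, on which the following holds. Whenever $S\cup\{a,b\}$ is ancestral in $G_0$ and $v\in V$, we have
$$F(t)\lesssim(N|\sigma_{ab|S}|)^{1/4}$$
on both lines, for $|t|\le1$.

*Proof:* **Step 1: the event.** Apply Lemma 2 to each minor $\det\Sigma_{aS,bS}$ in the statement. Do so for every multiplier, and every pair of multipliers belonging to one vertex, conditioning on the others. There are at most $Nq^5$ applications. Take $\gamma=N^{-1}(\delta\eta/q)^{C}$. Since $\log N\le q$, the total failure probability is at most $\delta/4$ for a large absolute $C$.

Also apply Lemma 2(a), with $\gamma=\delta\eta/(16q^4)$, to each total effect $m^w_s$ as an affine function of each edge multiplier. These applications do not involve $S$, and fail with total probability at most $\delta/4$. Let $\mathcal E$ be the event that nothing fails.

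Since $\theta_{vi}\,\partial m^w_s/\partial\theta_{vi}=m^w_i\theta_{vi}m^v_s$, on $\mathcal E$ we have $m^w_i\theta_{vi}m^v_s\lesssim|m^w_s|$. Taking $w=i$ and $s=v$ gives $\theta_{vi}\lesssim1$, so every input has variance $\lesssim1$. Summing over $i$ gives
$$m^w_v\,m^v_s\lesssim|m^w_s|\qquad(w,v,s\in\bar V),\tag{4.2}$$
the case $w=v$ being trivial.

Fix a triple and put $\xi=N|\sigma_{ab|S}|$. All coefficients in (4.1) are $\lesssim1$, so we may assume $\xi\le1$. On $\mathcal E$, at every $v\in\bar V$, the first derivatives of $F$ at zero are $\lesssim\xi$. The principal $2\times2$ minors of its Hessian are $\lesssim\xi^2$.

**Step 2: the inputs of each vertex are nearly parallel.** The linear terms of (4.1) give $\alpha\psi_i+\beta\varphi_i\lesssim\xi$ for every input. For the noise input this reads $\alpha\beta\lesssim\xi$. Consequently,
$$\text{every coefficient of }F+\Gamma\varphi\psi\text{ is }\lesssim\xi.\tag{4.3}$$
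The Hessian of $\Gamma\varphi\psi$ in $(t_i,t_j)$ has determinant $-\Gamma^2(\varphi_i\psi_j-\varphi_j\psi_i)^2$. Hence the planar vectors $g_i=\sqrt\Gamma\,(\varphi_i,\psi_i)$ satisfy $\det(g_i,g_j)\lesssim\xi^{1/2}$.

Let $g_*$ be the longest of them. If $g_*\ne0$, the distance from $g_i$ to the line spanned by $g_*$ is at most
$$\min\{\|g_*\|,\ |\det(g_i,g_*)|/\|g_*\|\}\lesssim\xi^{1/4}.$$

**Step 3: passing along the true graph.** Define
$$\chi(s,s')=\mathrm{sgn}(s)\min\{|s|,|s'|\}.$$
This function is 1-Lipschitz, and $\chi(cg)=c\chi(g)$ for every real $c$. It is therefore additive on each line through the origin. By Step 2,
$$\chi\Big(\sum_ig_i\Big)-\sum_i\chi(g_i)\lesssim\xi^{1/4}.\tag{4.4}$$

Put $\chi_v=\chi(\sigma_{va|S},\sigma_{vb|S})$ and $\Delta_v=\chi_v-\sum_i\theta_{vi}\chi_i$. The first term of (4.4) is $\sqrt\Gamma\chi_v$. The input from parent $i$ contributes $\sqrt\Gamma\,\theta_{vi}\chi_i$ to the sum. The noise input contributes $\lesssim\min\{|\alpha|,|\beta|\}\lesssim\xi^{1/2}$. Since $\|m^v_S\|\lesssim\sqrt\Gamma$, we obtain
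$$\|m^v_S\|\,\Delta_v\lesssim\xi^{1/4}\qquad(v\in\bar V).$$
Solving the equations that define $\Delta$ gives $\chi_v=\sum_wm^w_v\Delta_w$. By (4.2),
$$\|m^v_S\|\,|\chi_v|\le\sum_w|m^w_v|\,\|m^v_S\|\,|\Delta_w|\lesssim\sum_w\|m^w_S\|\,|\Delta_w|\lesssim\xi^{1/4}.$$
Thus $\Gamma\sigma_{va|S}\sigma_{vb|S}\lesssim\xi^{1/4}$. Together with $\alpha\beta\lesssim\xi$, this shows that $\Gamma\varphi\psi\lesssim\xi^{1/4}$ on both lines. Now apply (4.3). ∎

**Proposition 2.** On $\mathcal E$, let $G$ be any repair for which $\zeta=(N\epsilon)^{1/8}$ is small. Whenever $S$ d-separates $a$ and $b$ in $G$, and for every $v\in V$:

**(R1)** $m^v_{a|S}\,m^v_{b|S}\lesssim\zeta^2$;

**(R2)** $m^v_{a|S}\,\sigma_{vb|S}\lesssim\zeta$, and likewise with $a,b$ exchanged;

**(R3)** $\sigma_{va|S}\,\sigma_{vb|S}\,\|m^v_S\|^2\lesssim\zeta^2$.

*Proof:* Choose $t_0=\Lambda^{-C}$ so that $\|\Sigma^{-1/2}\Sigma_t\Sigma^{-1/2}-I\|\le1/(2p)$ on both lines for $|t|\le t_0$. The principal minors of $\Sigma_t$ are then within a factor of two of those of $\Sigma$.

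Every initial segment of the repair's ordering is ancestral in $G_0$. Proposition 1 therefore shows that $G$ has misfit $\lesssim\zeta^2$ at $\Sigma_t$. By Lemma 1, $F(t)\lesssim\zeta^2$ for *every* d-separation in $G$. Evaluating at $t=0,\pm t_0$ shows that all coefficients of $F$ on either line are $\lesssim\zeta^2$.

Now use (4.1). The linear term on the noise line gives (R1). The linear term on the gain line gives $\alpha\sigma_{vb|S}+\beta\sigma_{va|S}\lesssim\zeta^2$. The product of these two summands is $\lesssim\zeta^2$ by (R1), so the sum of their squares is $\lesssim\zeta^2$. This is (R2). The quadratic term on the gain line then gives (R3). ∎

### From fit to causal effects

In the next two results, parents, children, ancestors and descendants refer to $H$.

**Lemma 4.** If $v$ is not simple, there is $v'\in P(v)$ with the following properties. Let $Q(v)$ be the members of $P(v)$ in the chain component of $v'$. Then
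$$P(v)\setminus Q(v)\subseteq P(v')\qquad\text{and}\qquad P(v')\not\subseteq P(v).$$

*Proof:* Among the members of $P(v)$ that violate the definition of simplicity, let $v'$ be last in a topological order of $H$. It is adjacent to every other $u\in P(v)$. If $v'\to u$, then $u$ is an ancestor of a member of some non-adjacent pair in $P(v)$. So is $v'$, a contradiction. Hence $u\to v'$ for all such $u$, and (F1) gives the first claim.

Apply (F3) to $v'\to v$. We have just excluded configurations (ii) and (iii). In (iv), $w_1\to v'\leftarrow w_2$ would be a v-structure, whose edges are compelled. Hence (i) holds, which gives the second claim. ∎

**Proposition 3.** On $\mathcal E$, every repair that determines the effect of $x$ on $y$ satisfies
$$m^x_y-\tau\lesssim(N\epsilon)^{1/8}.$$

*Proof:* Both $m^x_y$ and $\tau$ are $\lesssim1$, so we may assume that $\zeta=(N\epsilon)^{1/8}$ is small. Compute all regression quantities from the matrix $\Sigma'$ of Lemma 1, while keeping the true vectors $m^v$. Since $\epsilon\le\zeta^2$, rules (R1-3) persist, $\tau$ changes by $\lesssim\zeta^2$, and the margin remains at least $\lambda/2$.

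**Step 1: two consequences of the rules.** Take $v,a,b$ as in (M2). By (R3) and then (R2), all entries of $m^v$ on $S_{ab}\cup\{a,b\}$ are $\lesssim\zeta$. Let $\zeta_1\lesssim\zeta$ be a common bound on their moduli.

Next, the following situation is impossible.

> (∗) A vertex $v\in W$ is not simple, and $u\in P(v)$. A vertex $w\notin P(v)\cup\{v\}$ is adjacent to $u$ and has a compelled path to $v$. All entries of $m^u$ on $(P(v)\setminus u)\cup\{v,w\}$ have modulus at most $\zeta_1$.

Indeed, $P(v)$ d-separates $v$ and $w$ by (F2). For $s\in\{v,w\}$, the quantity $m^u_{s|P(v)}$ differs by $\lesssim\zeta_1$ from
$$-\sigma_{su|P(v)\setminus u}\big/\sigma_{uu|P(v)\setminus u}.$$
By (M1), both have modulus at least $\Lambda^{-C}$. This contradicts (R1), as $\zeta$ is small.

**Step 2: no appreciable reverse causation.** We prove two claims for $v\in W$, by induction along a topological order of $H$.

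(i) If $v$ is not simple, then $u\prec v$ for all $u\in Q(v)$.

(ii) $|m^v_u|\le\zeta_1$ for all $u\in P(v)$.

For (i), let $u$ be the $\prec$-last member of $Q(v)$, and suppose that $v\prec u$. By (F1), $P(u)=P(v')$. Choose $w\in P(v')\setminus P(v)$. The vector $m^u$ vanishes at $v$ and on $Q(v)\setminus u$. By (ii) for $u$, it is bounded by $\zeta_1$ at $w$ and on $P(v)\setminus Q(v)$. This is situation (∗), a contradiction.

For (ii), call $u\in P(v)$ "late" if $v\prec u$. Only late vertices can have $m^v_u\ne0$, so suppose that one exists. Set $v_0=v$ and $v_{j+1}=v_j'$, stopping at the first simple vertex $v_L$. By (i), $v_L\prec\cdots\prec v_0$, and no late vertex lies in any $Q(v_j)$. Repeated use of Lemma 4 puts every late vertex in $P(v_L)$.

If $v_L\notin P(v)\cup\{v\}$, then (∗) holds with $w=v_L$ and $u$ the $\prec$-last member of $P(v)$. Hence $v_L\in P(v)\cup\{v\}$. As $v_L$ is simple, each late vertex lies in $S_{ab}\cup\{a,b\}$ for some non-adjacent $a,b\in P(v_L)$. Step 1 now gives (ii). The bound $\zeta_1$ does not grow during this induction.

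**Step 3: the effect on the outcome.** Write $P=P(x)$ and $\bar m=\Sigma' r_{x|P}/\sigma_{xx|P}$. Then $\bar m_x=1$ and $\bar m_y=\tau$. Since $\Sigma'$ is Markov to $H$, the vector $\bar m$ vanishes on non-descendants of $x$, and $\bar m_{v|\mathrm{Pa}(v)}=0$ for $v\ne x$.

Put $D=m^x-\bar m$ and $\omega_v=D_{v|\mathrm{Pa}(v)}$. Inverting these triangular equations gives
$$D_u=\sum_{v\text{ an ancestor of }u}\frac{\sigma_{uv|\mathrm{Pa}(v)}}{\sigma_{vv|\mathrm{Pa}(v)}}\,\omega_v,\tag{4.5}$$
with coefficients $\lesssim1$.

By Step 2, $D_v\lesssim\zeta$ on $P$. Any other non-descendant $v$ is d-separated from $x$ by $P$, so (R2) gives $m^x_{v|P}\lesssim\zeta$, and hence $D_v\lesssim\zeta$. Also $D_x=0$. Thus $\omega_v\lesssim\zeta$ when $v$ is $x$ or a non-descendant of $x$.

A proper descendant $v$ that is not a child is d-separated from $x$ by $\mathrm{Pa}(v)$, so (R2) again gives $\omega_v\lesssim\zeta$. Let $\zeta_2$, with $\zeta\le\zeta_2\lesssim\zeta$, bound all these $|\omega_v|$.

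It remains to treat the children $c$ of $x$ that are ancestors of $y$. Take them in topological order, so that inductively $|\omega_v|\le\zeta_2$ for all proper ancestors $v$ of $c$. Let $w$ attain the maximum in (M3). By (4.5), $D_{w|\mathrm{Pa}(c)}\lesssim\zeta_2$, and so (M3) gives $|m^x_{w|\mathrm{Pa}(c)}|\ge\Lambda^{-C}$. Since $\mathrm{Pa}(c)$ d-separates $w$ and $c$, rule (R1) gives
$$\omega_c=m^x_{c|\mathrm{Pa}(c)}\lesssim\zeta^2.$$
As $\zeta$ is small, $|\omega_c|\le\zeta_2$, which completes the induction. Finally, (4.5) gives $D_y\lesssim\zeta$. ∎

*Proof of Theorem 1:* For $n\ge p$, the singular values of an $n\times p$ standard Gaussian matrix lie within $\sqrt p+s$ of $\sqrt n$, except with probability $2e^{-s^2/2}$ (18, Theorem II.13). Take $s^2=2\log(4/\delta)$ and intersect this event with $\mathcal E$. The intersection has probability at least $1-\delta$ and does not depend on $G,x,y$.

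On this event, suppose that $n$ exceeds a sufficiently large absolute power of either $\Lambda$ or $\hat\Lambda$. The Lipschitz bounds then give $\Lambda/2\le\hat\Lambda\le2\Lambda$, and show that $\hat\tau-\tau$ and $\hat\epsilon-\epsilon$ are $\lesssim n^{-1/2}$.

Part (a) now follows from Proposition 3 when $C_0$ is large enough. In part (b) we have $\epsilon=0$, so the length of (3.1) is $\lesssim(N^2/n)^{1/16}$. ∎

## 5. THE LOWER BOUND FOR EVERY EXPERT DIAGRAM

This section proves Theorem 2. Suppose that a method satisfies (a) and (b) with $n\le N^2$. We build a random system in which the effect is about $1/2$. With constant probability, it is almost indistinguishable from a system in which the effect is determined and equals zero. All $o(1)$ terms are uniform as $p\to\infty$.

**Step 1: a family of repairs.** An ancestral set $A$ is determined by the sources of $G_0$ restricted to $V\setminus A$. At most $p^2$ ancestral sets have fewer than three such sources. Hence some three vertices $x,y,b$ are sources for every member of a family $\mathcal A$ of size
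$$M\ge(N-p^2)/p^3\ge N/(2p^3).$$

For $A\in\mathcal A$, order the vertices as $(A,y,b,x,\text{rest})$, consistently with $G_0$. Let $G_A$ be the complete DAG in this order, less the edge $y\to b$. It contains $G_0$.

In $G_A$, the edges $y\to x\leftarrow b$ form a v-structure. In any equivalent DAG, each member of $A$ is a parent of $y$ or $b$, and hence of $x$. Thus $P(x)=A\cup\{y,b\}$, and no member of this set has a compelled parent. It follows that $G_A$ determines the effect of $x$ on $y$ to be zero. The vertex $x$ is simple, and the margin involves only $\sigma_{xy|A}$ and $\sigma_{xb|A}$.

Choose $A_0\in\mathcal A$ and $R\in\{1,\dots,p\}$ to maximise $L/R$, where $L$ is the size of
$$\mathcal B=\{A\in\mathcal A:|A\triangle A_0|\le R\}.$$
Then $L/R\ge M/p$. By maximality, the $j$th nearest other member of $\mathcal B$ to any $A\in\mathcal B$ is at distance at least $jR/L$. Therefore
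$$\sum_{A'\in\mathcal B\setminus\{A\}}|A\triangle A'|^{-1/2}\le2L/\sqrt R.\tag{5.1}$$
Put $\gamma=\sqrt R/L$, so that $\gamma\le p/M\le2p^4/N=o(1)$.

**Step 2: a random covariance.** Let $\Sigma^*$ be the identity matrix, except that its $xy$ and $xb$ entries, and their transposes, equal $1/2$. Its eigenvalues are $1$ and $1\pm2^{-1/2}$.

Let $\rho=p^{-3}$. Take independent standard normals $w_{uv}$, one for each unordered pair, including $u=v$. For $z\notin\{x,y,b\}$ define
$$\Sigma_{bz}=\rho w_{bz},\qquad\Sigma_{yz}=\rho+\rho^3w_{yz},\qquad\Sigma_{yb}=\rho^2\Big(\sqrt R\,w_{yb}+\sum_{z\in A_0}w_{bz}\Big).$$
For all other pairs, put $\Sigma_{uv}=\Sigma^*_{uv}+\rho^3w_{uv}$. The map $w\mapsto\Sigma$ is an affine bijection onto the symmetric matrices, and its inverse has Lipschitz constant $p^{O(1)}$.

For $j=1,2$, let $\mathcal K_j$ be the event $\max|w_{uv}|\le jp$. Then $\mathbb P(\mathcal K_1)=1-o(1)$, and $\|\Sigma-\Sigma^*\|=o(1)$ on $\mathcal K_2$.

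**Step 3: an accidental fit is likely.** Let
$$E_A=\{|\sigma_{yb|A}|\le\rho^2\gamma\,\sigma_{yy|A}\},\qquad Z=\sum_{A\in\mathcal B}1_{E_A}.$$
Condition on all $w_{uv}$ that do not involve $b$, at any values of modulus at most $2p$. Then $\sigma_{yy|A}=1+o(1)$. The vector $c_A=\rho^{-1}\Sigma_{AA}^{-1}\Sigma_{Ay}$ is within Euclidean distance $o(1)$ of the all-ones vector. Moreover,
$$T_A:=\rho^{-2}\sigma_{yb|A}=\sqrt R\,w_{yb}+\sum_{z\in A_0}w_{bz}-\sum_{z\in A}c_{A,z}w_{bz}$$
is centred Gaussian, with variance between $R$ and $(2+o(1))R$. Hence, conditionally,
$$1/\sqrt\pi-o(1)\le\mathbb EZ\le\sqrt{2/\pi}+o(1).\tag{5.2}$$

For $A\ne A'$, the difference $T_A-T_{A'}$ is independent of $w_{yb}$ and has variance at least $(1-o(1))|A\triangle A'|$. The joint density of $(T_A,T_{A'})$ is therefore at most
$$\frac{1+o(1)}{2\pi\sqrt{R\,|A\triangle A'|}}.$$
By (5.1), $\mathbb EZ(Z-1)\le4/\pi+o(1)$. Apply the Cauchy–Schwarz inequality and remove the conditioning to obtain
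$$\mathbb P(Z>0,\ \mathcal K_1)\ge\frac1{\sqrt\pi+4}-o(1)\ge0.17-o(1).\tag{5.3}$$

**Step 4: the random covariance absorbs the multipliers.** Fix any ordering of $V$. Parametrise $\Sigma$ by the coefficients and residual standard deviations from regressing each variable on its predecessors. Let $u\cdot\Sigma$ be the result of multiplying these parameters by a vector $u$ with entries in $[1,1+\eta]$. If $c_0$ is large enough, then for every non-negative measurable $f$,
$$\mathbb E[f(\Sigma)1_{\mathcal K_1}]\le(1+o(1))\,\mathbb E[f(u\cdot\Sigma)1_{\mathcal K_2}].\tag{5.4}$$

To see this, start in $\mathcal K_1$ and divide the parameters by $u$. As in Lemma 1, this moves $\Sigma$, and hence $w$, by at most $p^{O(1)}\eta$. The new point lies in $\mathcal K_2$, and the Gaussian density changes by a factor $1+o(1)$.

The map from the parameters to $\Sigma$ has Jacobian $\prod_v\big(2d_v\prod_{i\text{ before }v}d_i^2\big)$, a monomial of degree $p^2$. It also changes by a factor $1+o(1)$. Multiplication by $u$ itself has Jacobian $1+o(1)$. A change of variables now proves (5.4).

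Below we average (5.4) over independent multipliers that are uniform on $[1,1+\eta]$. For fixed $\Sigma\in\mathcal K_2$, the systems that arise have covariance within $o(1)$ of $\Sigma^*$ and satisfy (S1-2).

**Step 5: the contradiction.** First interpret $\Sigma$ causally in the order $(A_0,x,y,b,\text{rest})$, taken consistently with $G_0$. Almost surely its DAG is complete, so it contains $G_0$. The effect of $x$ on $y$ is $1/2+o(1)$. Let $f_0(\Sigma)$ be the probability, for data from $\Sigma$, that the interval misses this effect. Requirement (a) and (5.4) give
$$\mathbb E[f_01_{\mathcal K_1}]\le0.05+o(1).\tag{5.5}$$

Next use the ordering of $G_A$. Let $\Sigma^A$ result from setting the coefficient of $y\to b$ to zero. The event $E_A$ says exactly that this coefficient had modulus at most $\rho^2\gamma$. Let $f_A(\Sigma)$ be $1_{E_A}$ times the probability, for data from $\Sigma^A$, that the interval misses zero or is longer than $1/4$.

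Apply (5.4), perturbing every parameter except that coefficient. This leaves $E_A$ unchanged. The perturbed $\Sigma^A$ is a system with DAG $G_A$, effect zero, margin $1/2+o(1)$ and $\kappa\le4$. Requirements (a) and (b) bound its failure probability by $0.1$. Summing over $A$ and using (5.2),
$$\sum_{A\in\mathcal B}\mathbb E[f_A1_{\mathcal K_1}]\le(0.1+o(1))\,\mathbb E[Z1_{\mathcal K_2}]\le0.08+o(1).\tag{5.6}$$

On $E_A\cap\mathcal K_1$, the two Gaussian laws differ only in the conditional mean of $X_b$. Their Kullback–Leibler divergence is at most $\rho^4\gamma^2$. By Pinsker's inequality, the laws of the two samples are within total variation distance
$$\sqrt n\,\rho^2\gamma\le2p^{-2}.$$
An interval of length at most $1/4$ cannot contain both $0$ and $1/2+o(1)$. Hence $f_0+f_A\ge1-o(1)$ on $E_A\cap\mathcal K_1$. Combining this with (5.3), (5.5) and (5.6) gives
$$0.17-o(1)\le0.13+o(1),$$
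which is false for large $p$. ∎

## 6. DISCUSSION

In the regime of Theorem 2, the worst-case statistical value of an expert's diagram is governed by one number. The table gives some examples.

| Expert's diagram | $N$ | Sample size, up to polynomial factors |
|---|---|---|
| No arrows | $2^p$ | $4^p$ |
| One variable pointing to all others | $2^{p-1}+1$ | $4^p$ |
| $p/2$ disjoint arrows | $3^{p/2}$ | $3^p$ |
| Tiers of size $k$, each fully joined to the next | $1+(p/k)(2^k-1)$ | $4^k$ |
| A directed path through all variables | $p+1$ | $1$ |

The second and last diagrams have the same number of arrows, yet one leaves an exponential cost and the other a polynomial cost. Elicitation should therefore aim at ordering the variables. A guessed ordering does not endanger coverage, since Theorem 1(a) holds even when the guess is wrong. The price of a wrong guess is a long interval.

Oates et al. (1) raised the question of using the same data for repair and estimation. Theorem 1 needs no data splitting, because it covers all repairs at once. Theorem 2 shows that neither splitting nor replication in the same population removes the cost $N^2$.

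The results have several limitations.

- They concern linear Gaussian systems, and coverage is averaged over the multipliers. The guarantee does not hold at every fixed parameter value, in keeping with (2).
- The polynomial factors and the exponent $1/8$ have not been optimised, so (3.1) is not calibrated for practical use.
- Repairs are DAGs on the measured variables. If none both fits and determines the effect, the intervals are valid but need not be short. Effects that are identified only by assuming the absence of hidden variables are not treated.
- The lower bound uses dense true diagrams and polynomially small perturbations. Known sparsity, or larger perturbations, may reduce the cost.

## 7. ALGORITHM

Any upper bound on $N$ may be used in place of $N$ without affecting coverage. No claim is made about the computational cost of searching all repairs.

**Input:** $G_0$, the data, $x$, $y$, $q$, $\eta$, $\delta$.

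**Stage I: Obtaining repairs**

1. Produce a collection of repairs by any method, such as PC-VET (1) or exhaustive search. The method may use all the data.

**Stage II: Assessing the repairs**

2. Set $I\leftarrow\mathbb R$.
3. **for** each repair $G$ in the collection **do**
   - compute the compelled edges and the DAG $H$;
   - **if** $G$ determines the effect of $x$ on $y$ **then**
     - compute $\hat\tau$, $\hat\epsilon$, $\hat\lambda$ and $I(G,x,y)$;
     - replace $I$ by $I(G,x,y)$ if the latter is shorter.
4. **return** $I$.
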